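# Mobile Social Services with Network Externality: Optimal Mechanisms and the Bundling Threshold under Uniform Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Duan and Zhang compared separate, bundled and hybrid pricing of a device and a social service with network externality. We solve their two basic models, with uniformly distributed users and provider-preferred equilibria, over all mechanisms, including randomized ones. Let $c_1,c_2$ be the device and service costs and $\lambda$ the degree of externality.

For content sharing, assume that the top device valuation $\theta$ is at least $1$ and exceeds $c_1$. We show that a menu with at most two options is optimal, and that bundled pricing is optimal if and only if $\lambda$ reaches a threshold $\lambda^*$, for which we give a formula. With linear service quality, the earlier result was that hybrid pricing degenerates to bundled pricing if $\lambda>3/2$ and $4c_1+c_2<1$. We prove that bundled pricing is optimal among all mechanisms if $\lambda\ge1$ and $c_1+c_2\le1$, and that the bound $1$ on $\lambda$ cannot be lowered. If also $\theta-c_1\ge3/2$ and $c_2$ is below an explicit bound, then $\lambda^*=\theta c_2/(\theta-c_1+1/2)$.

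For connectivity sharing with linear coverage and costs in $[0,1]$, their hybrid prices are optimal among all mechanisms exactly when $c_1+c_2\le1$ and $4c_1+c_2^2\le3$.

## 1 Introduction

Wireless devices are often sold with a social service whose value grows with its user base. A WiFi router may come with access to other owners' hotspots, and a smart watch with an application for sharing fitness records. Wang, Duan and Zhang [1] modelled these markets as *connectivity sharing* and *content sharing*. They compared separate pricing, bundled pricing, and hybrid pricing, which offers both the device alone and the bundle.

For connectivity sharing, [1, Theorem 3.2] states that hybrid pricing is the best of the three when $c_1+c_2\le1$. A provider could also combine these offers or sell lotteries. Our first question is: what is the best mechanism, and when is it hybrid pricing?

For content sharing, [1, Proposition 4.2] states that hybrid pricing degenerates to bundled pricing when $\lambda>3/2$ and $4c_1+c_2<1$. The authors note that this is not tight, and they locate the boundary numerically. Our second and main question is: exactly when should the provider offer only the bundle?

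Our contributions are as follows.

- *Optimal mechanism for connectivity sharing.* In Section 3 we find the optimal profit for uniform mobility and linear coverage. The hybrid prices of [1] attain it if and only if $c_1+c_2\le1$ and $4c_1+c_2^2\le3$. The optimum can be four times the best profit of the three strategies.

- *Optimal mechanism and bundling threshold for content sharing.* In Section 4 we solve the uniform model with $\theta\ge1$ and $c_1<\theta$ for a general quality function, and give a necessary and sufficient condition for bundling. For linear quality, we lower $3/2$ to the best possible constant $1$, on a larger cost region and against all mechanisms. The threshold is in closed form on an explicit parameter range, and is given by a variational formula elsewhere.

- *General valuations.* In Section 5 we show that sufficiently strong externality makes bundled pricing optimal in the content model for every positive $C^1$ joint density.

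We briefly review related work. Prasad, Venkatesh and Mahajan [2] and Pang and Etzion [3] compare fixed bundling strategies under network externality. Meisner and Pillath [4] design mechanisms for a single network good. Without externality, Pavlov [5] and Thirumulanathan, Sundaresan and Narahari [6] solve two-good problems with uniform valuations. The form of our lottery option, and the balance conditions that determine it, come from their work. In [6] the goods can be used independently and valuations are nonnegative, whereas our service needs the device and valuations net of cost can be negative. Bikhchandani and Mishra [7] study a nested allocation constraint for two identical objects. Haghpanah and Hartline [8] give distributional conditions for pure bundling, and Section 5 uses their path decomposition. Zhong [9] obtains bundling thresholds in a multiplicative complementarity premium. We also use Rochet's convex utility functions [10], the signed measure of [11], [12], and ironing [13] with countervailing incentives [14]. Lotteries whose value does not depend on the buyer's type appear in [15].

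## 2 System Model

A monopoly provider faces a unit mass of risk-neutral users. Its unit costs are $c_1\ge0$ for the device and $c_2\ge0$ for the service.

In Stage I the provider posts a *mechanism*, which is a menu of options. Each option has a price and delivers the device and the service with probabilities $q_1$ and $q_2$. In Stage II each user takes a best option or leaves with utility $0$, correctly anticipating the mass $D$ of users who contribute to the service. As in [1], the provider selects among multiple equilibria.

- In the *connectivity sharing model*, a user's mobility $\alpha$ is uniform on $[0,1]$. An option $(q_1,q_2)\in[0,1]^2$ is worth $q_1(1-\alpha)+q_2\alpha D$, where $D=\mathbb E q_1$. We assume $c_1,c_2\le1$.

- In the *content sharing model*, a user has device value $x\in[0,\theta]$ and intrinsic service value $y\in[0,1]$. The service needs the device, so options lie in $\Delta=\{0\le q_2\le q_1\le1\}$. An option is worth $q_1x+q_2(y+\lambda Q(D))$, where $D=\mathbb E q_2$ and $\lambda\ge0$. The quality $Q$ is continuous and nondecreasing on $[0,1]$, and positive on $(0,1]$. The basic model of [1] has $Q(D)=D$.

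Hybrid pricing *degenerates* to bundled pricing if their optimal profits are equal. We write $t_+=\max(t,0)$.

## 3 Optimal Mechanisms for Connectivity Sharing Services

Put $K=1-c_1$. We first bound the profit at a given coverage.

**Lemma 3.1.** For $j\in[0,1]$, let $J(\alpha)$ be the median of $2\alpha-1$, $j$ and $2\alpha$. For $0\le k\le j$, every mechanism with coverage $D$ has profit
$$\Pi\le (K-k)D+\frac{k^2}{4}+\mathbb E(DJ-c_2)_+.\tag{1}$$

**Proof:** The equilibrium utility $u(\alpha)\ge0$ is convex, with $u'=Dq_2-q_1$ almost everywhere. The payment is $q_1+\alpha u'-u$. Since $\alpha-J$ vanishes at $0$ and $1$,
$$\mathbb E[\alpha u'-u]=\mathbb E[Ju']-\mathbb E[(2-J')u]\le \mathbb E[Ju'].$$
Hence $\Pi\le(K-k)D+\mathbb E[(k-J)q_1+(DJ-c_2)q_2]$. Finally, $\mathbb E(k-J)_+=k^2/4$. ∎

For $\sqrt{c_2}\le D\le1$ and $D>0$, consider the following menu.

| Option $(q_1,q_2)$ | Price | Buyers |
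|---|---|---|
| $(1,0)$ | $1-\frac{D(1-D)}2-\frac{c_2}2$ | $\alpha<\frac{c_2}{2D}$ |
| $(1,1)$ | $1-\frac{D(1-D)}2$ | $\frac{c_2}{2D}<\alpha<\frac D2$ |
| $(D,1)$ | $D$ | $\frac D2<\alpha<\frac{1+D}2$ |
| $(0,1)$ | $\frac{D(1+D)}2$ | $\alpha>\frac{1+D}2$ |

The four utilities have slopes $-1,D-1,0,D$ and cross at the listed points, and the third is zero. The coverage is $D/2+D/2=D$, so these choices form an equilibrium. They give equality in (1) for $j=k=D$. Using $\mathbb EJ=1/4+j/2$, the profit is
$$G(D)=KD-c_2+\frac{D(1-D)}4+\frac{c_2^2}{4D}.\tag{2}$$
At $D=1$ the menu reduces to the hybrid prices of [1, Proposition 3.3], namely $1-c_2/2$ for the device and $1$ for the bundle.

**Theorem 3.1.** In the connectivity sharing model, the optimal profit over all mechanisms is the larger of the optimal separate pricing profit and the maximum of $G$ over $D\in[\sqrt{c_2},1]$, $D>0$. The hybrid prices $(1-c_2/2,\,1)$ attain it if and only if
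$$c_1+c_2\le1\quad\text{and}\quad 4c_1+c_2^2\le3.\tag{3}$$

Appendix A contains the proof. At $(c_1,c_2)=(1,0)$ the optimum is $G(1/2)=1/16$, while the best of the three strategies is separate pricing, with profit $1/64$.

The first condition in (3) is not sufficient even among the three strategies. At $(c_1,c_2)=(0.95,0.05)$, the hybrid prices earn $1/1600$, while separate prices $7/8$ and $7/80$ earn $3/1600$. So [1, Theorem 3.2] needs a further hypothesis, and (3) supplies one.

## 4 Optimal Mechanisms for Content Sharing Services

Throughout this section, $(x,y)$ is uniform on $[0,\theta]\times[0,1]$, and
$$\theta\ge1,\qquad A:=\theta-c_1>0.\tag{4}$$

The equilibrium utility $u(x,y)$ is nonnegative and convex, with $\nabla u=(q_1,q_2)\in\Delta$ almost everywhere. Conversely, every such function is implemented by the menu of its tangent planes [10]. Subtracting $u(0,0)$ raises payments and changes no allocation. We therefore work in the compact convex set $\mathcal U$ of such functions with $u(0,0)=0$.

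A user pays $xq_1+(y+\lambda Q(D))q_2-u$. With $W(D)=DQ(D)$, the profit is
$$\Pi=L(u)+\lambda W(D(u))-c_2D(u),\tag{5}$$
where
$$L(u)=\mathbb E[(x-c_1)u_x+yu_y-u],\qquad D(u)=\mathbb Eu_y .$$
Let $V(D)$ be the maximum of $L$ over $u\in\mathcal U$ with demand $D$. It does not depend on $\lambda$, $Q$ or $c_2$. It is concave and upper semicontinuous, hence continuous, on $[0,1]$.

### 4.1 Bundled Pricing and the Critical Demand

Let $p$ be the bundle price net of $\lambda Q(D)$. Bundled pricing gives $u=(x+y-p)_+$ and $L=B(D):=(p-c_1)D$. Put $n=\theta-p$. For $0\le n<\theta$, the demand and the quantity $\beta(n):=-B'(D)$ are
$$\begin{aligned}
\theta D&=n+\tfrac12, & \beta(n)&=2n+\tfrac12-A &&\text{if } p\ge1,\\
\theta D&=\theta-\tfrac{p^2}2, & \beta(n)&=c_1+\tfrac\theta p-\tfrac{3p}2 &&\text{if } p\le1.
\end{aligned}\tag{6}$$
The function $\beta$ is continuous and increases to $\infty$. Let $n^*$ be the least $n\ge0$ satisfying
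$$(A-3n)_+^2\le 8n\beta(n).\tag{7}$$
Then $n^*>0$, and (7) holds for all $n\ge n^*$. Let $b^*=\beta(n^*)\ge0$, and let $D^*<1$ be the demand at $n^*$.

If $A\ge3/2$, then $\beta$ vanishes at $n=(2A-1)/4$, where $p\ge1$ and $3n\ge A$. Thus
$$n^*=\frac{2A-1}4,\qquad b^*=0,\qquad D^*=\frac{A+1/2}{2\theta}.\tag{8}$$

If $A<3/2$, then $\beta(A/3)$ equals $1/2-A/3$ when $p\ge1$ and $c_1/2+\theta(1/p-1)$ when $p<1$. Both are positive. Hence $n^*<A/3$, equality holds in (7) at $n^*$, and $b^*>0$.

### 4.2 Two-Option Menus and Their Optimality

Suppose that the provider offers the bundle and the option $(1,a)$, which is the device with a chance $a$ of receiving the service. We write the resulting utility as
$$u=(x-\theta+\psi(y))_+,\qquad
\psi(y)=\begin{cases}m+a(y-\sigma),&y\le\sigma,\\ m+y-\sigma,&y\ge\sigma.\end{cases}$$
Put $h=1-\sigma$ and $z=\theta-m$. The net prices are $z+a\sigma$ for $(1,a)$ and $p=z+\sigma$ for the bundle. Note that $p\ge1$ means $z\ge h$. For a multiplier $b$, define the continuous expression
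$$\Gamma=\begin{cases}(1+b)(m+h)+h(A-3m-\frac{3h}2),&z\ge h,\\[2pt]
\theta(1+b-2h)+z(\frac{3z}2-c_1),&z\le h.\end{cases}\tag{9}$$

To each $b>-1$ we associate a menu.

- *Type H (hybrid), for $-1<b<0$.* Take $a=0$ and $\sigma=\frac{-bm}{3m-A}$, where $m\in(\frac A{3+b},\frac A2)$ solves $\Gamma=0$.

- *Type L (lottery), for $0\le b<b^*$.* Take
$$m=\frac{A(\sigma+2b)}{3\sigma+4b},\qquad a=\frac{2bA}{\sigma(3\sigma+4b)},$$
where $\sigma\in(0,1)$ satisfies $a<1$ and $\Gamma=0$.

- *Type B (bundled), for $b\ge b^*$.* Take $\psi(y)=n+y$, where $\beta(n)=b$.

**Proposition 4.1.** Assume (4). For every $b>-1$ this menu exists, and its utility $u_b$ is the unique maximizer of $L+bD$ over $\mathcal U$.

Appendix B contains the proof.

**Theorem 4.1.** Assume uniform valuations and (4). For each $D\in(0,1)$, the unique maximizer of $L$ at demand $D$ is some $u_b$. For $D\in[0,1]$, we have $V(D)=B(D)$ if and only if $D\ge D^*$.

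Consequently, for all $\lambda$, $c_2$ and $Q$, a menu with at most two options is optimal among all mechanisms. If $A\ge3/2$, hybrid pricing is optimal among all mechanisms.

**Proof:** By uniqueness and compactness, $D(u_b)$ is continuous in $b$. Type H has $\sigma>-b$, so $D(u_b)\le h<1+b$, which tends to $0$ as $b\downarrow-1$. Type B covers exactly the demands in $[D^*,1)$. Thus every $D\in(0,1)$ equals some $D(u_b)$, and Proposition 4.1 makes $u_b$ the unique maximizer at that demand. Types H and L are not bundled pricing, so their demands fill $(0,D^*)$, where $V>B$.

At $D=1$, necessarily $u=x+y$. At $D=0$, $u$ depends only on $x$ and $L=\mathbb E[(2x-\theta-c_1)q_1]$. A device price is then optimal, and $V(0)=A^2/(4\theta)>B(0)$.

The last claims follow from (5), since type L is absent when $A\ge3/2$. ∎

### 4.3 Comparison between Bundled Pricing, Hybrid Pricing and Optimal Mechanisms

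The following is our main result.

**Theorem 4.2.** Assume uniform valuations and (4). There are thresholds $0\le\lambda_h\le\lambda^*<\infty$ such that:

- hybrid pricing degenerates to bundled pricing if and only if $\lambda\ge\lambda_h$;
- bundled pricing is optimal among all mechanisms if and only if $\lambda\ge\lambda^*$.

They have the following properties.

**(i)** We have $\lambda_h=\lambda^*$ if $A\ge3/2$. In all cases,
$$\lambda^*=\left(\inf_{D^*\le D\le1}\ \sup_{-1<b<b^*}\frac{L(u_b)-B(D)+c_2(D-D(u_b))}{W(D)-W(D(u_b))}\right)_+ .\tag{10}$$

**(ii)** If $Q(D)=D$ and $c_1+c_2\le1$, then $\lambda^*\le1$. No smaller constant bounds $\lambda_h$, even on the region $4c_1+c_2<1$.

**(iii)** If $Q(D)=D$, $A\ge3/2$ and $c_2\le1$, then
$$\frac{\theta c_2}{A+1/2}\le\lambda_h=\lambda^*\le\frac{\theta c_2}{A}.$$
The lower bound is an equality whenever
$$c_2\le\kappa:=\frac{(A-3/2)(A+1/2)}{A^2-5/4}.$$

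Appendix C contains the proof. For example, at $(\theta,c_1,c_2)=(2,0.1,0.2)$ with linear quality, bundled pricing is optimal exactly when $\lambda\ge1/6$. The condition of [1] requires $\lambda>3/2$.

The abstract of [1] describes the condition as $\lambda$ exceeding the mean device value $\theta/2$. This is not sufficient in general. For $\theta=1$, $c_1=0$ and $c_2=0.9$, inequality (17) below gives $\lambda_h\ge0.675$.

## 5 Generalization to Correlated and Nonuniform Valuations

The optimality of bundling under strong externality does not require uniformity, independence or low costs.

**Proposition 5.1.** In the content sharing model, let $\theta>0$ and $c_1,c_2\ge0$. Suppose that $(x,y)$ has a strictly positive $C^1$ density on the closed rectangle $[0,\theta]\times[0,1]$. Then bundled pricing is optimal among all mechanisms for all sufficiently large $\lambda$.

Appendix D contains the proof. The proposition covers the truncated normal valuations with $Q(D)=D^\gamma$ that are studied numerically in [1, Section 5.2.2].

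## 6 Conclusions

For uniform connectivity sharing, condition (3) describes exactly when the hybrid prices of [1] cannot be improved. For uniform content sharing under (4), the best mechanism at a given demand is bundled pricing exactly when that demand reaches $D^*$. This level does not depend on the externality or the service cost, and it yields the exact threshold (10). With linear quality and $c_1+c_2\le1$, the best uniform bound on that threshold is $1$. We have not found a closed form for $\lambda^*$ or $\lambda_h$ outside the equality range of Theorem 4.2(iii).

## Appendix A: Proof of Theorem 3.1

Coverage $D=0$ yields no positive profit. For positive $D\ge\sqrt{c_2}$, the best profit is $G(D)$, as shown in Section 3.

For $0<D\le\sqrt{c_2}$, take $j=\min(1,c_2/D)$ and $k=\min(2D,j)$ in (1). The bound becomes
$$U(D)=(K-k)D+\frac{k^2}4+\frac{(D-c_2)_+^2}{4D}.$$
For $D\le\hat D:=\min(1/2,\sqrt{c_2/2})$ we have $k=2D$, and $U$ equals
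$$\Pi_s(D)=D(K-D)+\frac{(D-c_2)_+^2}{4D}.$$
This is the profit of the separate prices $1-D$ and $(D+c_2)/2$.

On $[\hat D,\sqrt{c_2}]$ we have $k=j$. There $U=1/4-c_1D$ is nonincreasing for $D\le c_2$. For $D\ge c_2$,
$$U=KD-c_2+\frac{c_2^2}{4D^2}+\frac{(D-c_2)^2}{4D}$$
is convex. So on this interval $U$ is at most the larger of its endpoint values, $\Pi_s(\hat D)$ and $G(\sqrt{c_2})$. This proves the first claim.

For the second claim, observe that
$$G(1)-\frac{K^2}4=(K-c_2)\Big(1-\frac{K+c_2}4\Big),\qquad
G(1)-G(D)=(1-D)\Big(K-\frac D4-\frac{c_2^2}{4D}\Big).$$
Suppose that $G(1)$ is optimal. Selling only the device earns $K^2/4$, so $K\ge c_2$. If $c_2<1$, letting $D\uparrow1$ gives $4K\ge1+c_2^2$. If $c_2=1$, this already follows from $K\ge c_2$. These two inequalities are (3).

Conversely, assume (3). Since $D+c_2^2/D$ increases for $D\ge c_2$, we have $G(D)\le G(1)$ on $[\sqrt{c_2},1]$. For $D\le c_2$, we have $\Pi_s(D)\le K^2/4\le G(1)$. For $c_2<D\le1/2$, the inequality $K\ge1/4$ gives $(D-c_2)^2/(4D)\le K(D-c_2)$. Using $K\ge c_2$ as well,
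$$G(1)-\Pi_s(D)\ge K(1-2D+c_2)-c_2+\frac{c_2^2}4+D^2\ge(D-c_2)^2+\frac{c_2^2}4\ge0.\qquad∎$$

## Appendix B: Proof of Proposition 4.1

Integration by parts gives $\theta(L(u)+bD(u))=\int u\,d\mu$. The signed measure $\mu$ has area density $-3$ and the following line densities on the edges.

| $x=\theta$ | $x=0$ | $y=1$ | $y=0$ |
|---|---|---|---|
| $A$ | $c_1$ | $1+b$ | $-b$ |

Its total mass is $-\theta$.

For a candidate menu, let $S=\{x>\theta-\psi(y)\}$ be the set of buyers and $Z$ its complement in the rectangle. For $y<1$, let $T(y)$ be minus the $\mu$-mass of the part of $S$ at heights at most $y$. With $\bar p=\min(p,1)$,
$$T(y)=b\psi(0)+\int_0^y(3\psi-A)\quad(y<\bar p),\qquad T'(y)=2\theta\quad(p<y<1).\tag{11}$$

### B.1 Existence

For bundled pricing with $0\le n<\theta$, direct integration gives
$$\mu(S)=\bar p\,(b-\beta(n)).\tag{12}$$
So type B exists and has $\mu(S)=0$.

For type L, we have $\psi(0)=A\sigma/(3\sigma+4b)>0$, $b\psi(0)=a\sigma^2/2$ and $A-3\psi(0)=2a\sigma$. On $[0,\sigma]$, (11) therefore gives
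$$T(y)=(3m-A)(y-\sigma)\ \ \text{(type H)},\qquad T(y)=\tfrac a2(3y-\sigma)(y-\sigma)\ \ \text{(type L)}.\tag{13}$$
In both cases $T(\sigma)=0$. Direct integration shows that $\Gamma=\mu(S\cap\{y>\sigma\})$, so $\Gamma=\mu(S)$.

*Type H.* At $m=A/(3+b)$ we have $h=0$ and $\Gamma=(1+b)m>0$. At $m=A/2$ we have $h=1+b$. The first expression in (9) is then $-h^2/2<0$. The second is $-\theta h+z(3\theta-c_1)/4$, which is negative when $z\le h$. So a root exists, and it has $-b<\sigma<1$.

*Type L.* Here $A<3/2$. Let $\sigma_1\ge0$ solve $3\sigma^2+4b\sigma=2bA$. At $\sigma_1$ the menu is bundled pricing with $n_1=(A-2\sigma_1)/3>0$. (If $b=0$, then $m=A/3$ throughout and $\sigma_1=0$.) In particular, $\sigma_1<3/4$.

We have $(A-3n_1)^2=8n_1b$, while $(A-3n^*)^2=8n^*b^*$ and $b<b^*$. Hence $n_1>n^*$, and (12) gives $\Gamma<0$ at $\sigma_1$. At $\sigma=1$ we have $\Gamma=(1+b)m>0$. So there is a root in $(\sigma_1,1)$, and it has $a<1$.

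Both types satisfy
$$A/3\le m\le A/2,\qquad z>c_1,\qquad 1+b<2h.\tag{14}$$
The first two statements are immediate. For the third, use $\Gamma=0$. If $z\ge h$, then $1+b=h(3m-A+3h/2)/(m+h)\le3h/2$. If $z\le h$, then $\theta(1+b-2h)=z(c_1-3z/2)<0$.

Now fix any $u\in\mathcal U$, with gradient $(q_1,q_2)$, and put $v=u-u_b$. We show that $\int v\,d\mu\le0$, with equality only if $v=0$.

### B.2 Users Who Do Not Buy

On $Z$ we have $v=u\ge0$.

For types H and L, first consider $Z_0=Z\cap\{y\le\sigma\}$. Its horizontal sections have length at least $z>c_1$, and $u$ is nondecreasing in $x$. So the left edge contributes at most $\iint_{Z_0}u$. The bottom edge contributes at most $0$ for type L. For type H it contributes at most $\iint_{Z_0}u$, because $Z_0$ is a rectangle of height $\sigma>-b$ and $u$ is nondecreasing in $y$. Thus
$$\int_{Z_0}u\,d\mu\le-\iint_{Z_0}u.$$

Let $Z_1=Z\setminus Z_0$ for types H and L, and let $Z_1=Z$ for type B. Slice $Z_1$ along the lines $x+y=t$, for $t\le p$. Let $\varphi(t)$ be the value of $u$ at the upper left end of the slice. Then $\varphi$ is nonnegative and nondecreasing. Since $q_1\ge q_2$, we have $u\ge\varphi(t)$ on the slice. All positive mass of the slice lies at its upper left end. Hence
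$$\int_{Z_1}u\,d\mu\le\int\varphi(t)\rho(t)\,dt,$$
where $\rho$ is the mass of $Z_1$ per unit of $t$:

| | $\rho(t)$ for $t<1$ | $\rho(t)$ for $t>1$ | $\int\rho=\mu(Z_1)$ |
|---|---|---|---|
| Types H, L | $c_1-3(t-\sigma)$ | $1+b-3h$ | $\theta(1+b-2h)$ |
| Type B | $c_1-3t-b$ | $-2$ | $-\theta$ |

The last column uses $\Gamma=0$ and $\mu(S)=0$, respectively. By (14), the entries in the last two columns are negative. So there is a point $t_0$, possibly the left endpoint, such that $\rho>0$ before $t_0$ and $\rho<0$ after it. Therefore $\int\varphi\rho\le\varphi(t_0)\int\rho\le0$.

Equality forces $\varphi(t_0)=0$, then $\varphi=0$, and then $u=0$ on $Z_1$. We conclude that $\int_Zv\,d\mu\le0$, with equality only if $v=0$ on $Z$.

### B.3 Users Who Buy

The section of $S$ at height $y$ has length $w(y)=\min(\psi(y),\theta)>0$. The mean of $v$ on it is the Lipschitz function
$$\bar v(y)=\int_0^1v(\theta-sw(y),y)\,ds.$$
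Since $\mu(S)=0$, integration by parts in $y$ gives
$$\int_Sv\,d\mu=A\int_0^1\big(v(\theta,y)-\bar v\big)\,dy+c_1\int_{\bar p}^1\big(v(0,y)-\bar v\big)\,dy+\int_0^1T\bar v'\,dy.\tag{15}$$
On $S$ we have $v_x=q_1-1\le0$. So the first term is at most $0$, and it vanishes only if $v_x=0$ on $S$.

On subintervals of $[0,\bar p]$, the mean has three properties.

1. Where $\psi$ is affine, $\bar v$ is convex. Each path $y\mapsto(\theta-s\psi(y),y)$ is straight there, and $u_b$ is affine along it.
2. Where $\psi'=1$, $\bar v$ is nonincreasing. Indeed $v_y\le v_x\le0$, so $v_y-sv_x\le0$.
3. Where $\psi'=0$, $\bar v$ is nondecreasing, since $v_y=q_2\ge0$.

Put $I(y)=\int_0^yT$. We claim that $\int_0^{\bar p}T\bar v'\le0$.

*Type B.* By (11) and (7),
$$I(y)=\tfrac y2\big(y^2-(A-3n)y+2bn\big)\ge0.$$
Properties 1 and 2 give $\int_0^{\bar p}T\bar v'=I(\bar p)\bar v'(\bar p-)-\int_{(0,\bar p)} I\,d\bar v'\le0$.

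*Types H and L.* On $[\sigma,\bar p]$ we have $T\ge0$, because $T(\sigma)=0$ and $\psi\ge A/3$. Property 2 gives $T\bar v'\le0$ there. On $[0,\sigma]$, type H has $T\le0$ by (13), and property 3 gives $T\bar v'\le0$. Type L has $I(y)=\frac a2y(y-\sigma)^2$, so property 1 gives $\int_0^\sigma T\bar v'=-\int_{(0,\sigma)} I\,d\bar v'\le0$. This proves the claim.

It remains to treat heights $y>p$ when $p<1$. There $T(y)\ge T(p)>c_1\theta$. Indeed, for type B,
$$T(p)=\theta(1+b)-2\theta(1-p)=\theta\Big(c_1+\frac\theta p+\frac p2-1\Big)>c_1\theta.$$
For types H and L, (11) gives $T(p)=z(2\theta+c_1-3z/2)$, so
$$T(p)-c_1\theta=(z-c_1)(\theta-z)+z(\theta-z/2)>0.$$
At these heights the section is all of $[0,\theta]$, and
$$0\le v(0,y)-\bar v(y)\le\int_0^\theta(1-q_1)\,dx\le\int_0^\theta(1-q_2)\,dx=-\theta\bar v'(y).$$
Their contribution to the last two terms of (15) is thus at most $\int_p^1(T-c_1\theta)\bar v'\le0$. It vanishes only if $\bar v$ is constant on $[p,1]$.

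Hence $\int v\,d\mu\le0$. In case of equality, $v=0$ on $Z$ and $v_x=0$ on $S$, so $v=0$ for $y\le\bar p$. Above $\bar p$, $v=\bar v$ is constant, and hence zero. ∎

## Appendix C: Proof of Theorem 4.2

### C.1 Hybrid Pricing at a Fixed Demand

Let $E$ be the set of demands $D$ at which no hybrid menu has $L>B(D)$. We show that if $D^\circ\in E$ and $D^\circ<1$, then
$$\theta D^\circ\ge\tfrac12,\qquad B'(D^\circ)\le0,\qquad [D^\circ,1]\subseteq E.$$

A hybrid menu in $\mathcal U$ that sells both options has net bundle price $p$ and device price $p-\sigma\ge0$, with $0<\sigma<1$. Suppose that $n=\theta-p\ge0$. Compared with bundled pricing at $p$, only users with $y<\sigma$ change their choice. An area $n\sigma+\sigma^2/2$ of bundle buyers at margin $A-n$ is replaced by an area $(n+\sigma)\sigma$ of device buyers at margin $A-n-\sigma$. If the hybrid menu has demand $D$, then
$$\theta\big(L-B(D)\big)=\theta\big(B(D+\delta)-B(D)\big)+\frac{(A-3n)\sigma^2}2-\sigma^3,\qquad \theta\delta=n\sigma+\frac{\sigma^2}2.\tag{16}$$

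Selling only the device shows that $0\notin E$. If $0<\theta D^\circ<1/2$, the net bundle price exceeds $\theta$. Offering the device at $\theta-\varepsilon$ raises $\theta L$ by $A(p-\theta)\varepsilon+O(\varepsilon^2)$. It lowers demand by $O(\varepsilon^2)$, which a price cut of order $\varepsilon^2$ restores. This contradicts $D^\circ\in E$.

Next suppose that $B'(D^\circ)>0$. Let $\sigma\downarrow0$, choosing $n\ge0$ to keep the demand at $D^\circ$. If $n$ has a positive limit, the first term on the right of (16) is positive and of order $\sigma$. If $n\to0$, that term is nonnegative and the second is asymptotic to $A\sigma^2/2$. In both cases (16) is positive for small $\sigma$, again a contradiction.

Finally, take a hybrid menu that sells both options and has demand $D>D^\circ$. Raise both prices equally until the demand is $D^\circ$. During this change $D$, $\delta$ and $n$ decrease, and $n$ stays nonnegative because $\theta D\ge1/2$. Since $B$ is concave and nonincreasing on $[D^\circ,1]$, the right side of (16) does not decrease. It ends at most $0$, so it began at most $0$. Hence $[D^\circ,1]\subseteq E$.

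### C.2 The Thresholds and Part (i)

Consider either hybrid pricing or all mechanisms. By C.1 and Theorem 4.1, the demands at which bundling maximizes $L$ within the class form an upper interval containing $[D^*,1]$.

Suppose that bundled pricing with demand $D$ is optimal at $\lambda$. Since $W$ is strictly increasing, at any larger $\lambda$ it strictly beats every menu of the class with smaller demand. The new optimal demand is thus at least $D$, so bundled pricing remains optimal.

The set of such $\lambda$ is closed, because optimal profits are continuous in $\lambda$. It is nonempty, because $L$ is bounded and (5) forces the optimal demand to $1$ as $\lambda\to\infty$. This gives both thresholds. Clearly $\lambda_h\le\lambda^*$, and Theorem 4.1 gives equality when $A\ge3/2$.

Bundled pricing is optimal among all mechanisms exactly when some $D\ge D^*$ earns at least as much as every demand below $D^*$. The demands in $(0,D^*)$ are those of $u_b$ with $b<b^*$, and demand $0$ is covered by continuity. Solving this condition for $\lambda$ gives (10).

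### C.3 Two Tests for Linear Quality

From now on $Q(D)=D$.

*Lower test.* Let $A\ge1$, let $D_0$ be the demand at which $\beta=0$, and assume $c_2\le2\theta D_0$. Then
$$\lambda_h\ge\frac{c_2}{2D_0}.\tag{17}$$
To see this, suppose that hybrid pricing degenerates, with optimal bundled demand $D$. We have $D<1$ because $B'\to-\infty$ as $D\uparrow1$, and $D\ge D_0$ by C.1. By (6), $\beta$ has slope at least $2\theta$ as a function of $D$. The first-order condition gives
$$2\lambda D=\beta+c_2\ge2\theta(D-D_0)+c_2\ge c_2D/D_0,$$
which proves (17).

For $A\ge3/2$ we have $D_0=D^*$, so (8) and (17) give the lower bound in (iii). Taking $c_1=0$, $c_2\uparrow1$ and $\theta\to\infty$ gives the sharpness in (ii). For $\theta=1$ and $c_1=0$ we have $D_0=2/3$, which gives the last example of Section 4.3.

*Upper test.* We have $\lambda\ge\lambda^*$ whenever
$$2\lambda D(u_b)\ge b+c_2\qquad\text{for all }b\in(-1,b^*).\tag{18}$$
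Indeed, $-b$ is a supergradient of $V$ at $D(u_b)$. So (18) makes $V(D)+\lambda D^2-c_2D$ nondecreasing on $[0,D^*]$.

### C.4 Part (ii)

By (18), it suffices to prove that $2D(u_b)\ge1+b-c_1$ for types H and L. Let $N\le\theta D(u_b)$ be the area of $S\cap\{y>\sigma\}$.

If $z\le h$, then $N=\theta h-z^2/2$, and $\Gamma=0$ gives
$$2N-\theta(1+b-c_1)=z^2/2+c_1(\theta-z)\ge0.$$

If $z\ge h$, then $N=hm+h^2/2$. Put $r=z-h\ge0$ and
$$d=2m-A+h/2=m-r+c_1-h/2.$$
The equation $\Gamma=0$ reads $1+b=h+hd/(m+h)$. Hence
$$2N-\theta(1+b-c_1)=\frac{h^2}2+c_1(m+r)-\frac{rhd}{m+h}.$$
If $r\le m$, the last fraction is at most $h^2/2$, because $d\le h/2$ by (14). If $r>m$, then $d<c_1$ and the fraction is at most $c_1r$. In both cases the expression is nonnegative.

### C.5 Part (iii)

Here $b^*=0$, so (18) concerns only type H. The sign check in B.1 shows that the first expression in (9) has a root $m\in(A/(3+b),A/2)$. Put $e=3-A/m\in(0,1)$, so that $b=-e\sigma$. Adding $-bm+\sigma(A-3m)=0$ to the equation for this root yields
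$$m=n^*+\sigma-\frac{3\sigma^2}4+\frac{bh}2.\tag{19}$$
Thus $p=\theta-m+\sigma\ge\theta-n^*\ge1$. The first expression in (9) therefore applies, and this root defines $u_b$. In particular, $\theta D(u_b)=hm+h^2/2$.

With $s=2m+h$, the equation $\Gamma=0$ gives
$$2\theta D(u_b)-(1+b)A=\frac{h\,[\,2(s-A)^2+s(A-2m)\,]}{2(m+h)}\ge0.$$
For $\lambda=\theta c_2/A$, it follows that $2\lambda D(u_b)\ge c_2(1+b)\ge b+c_2$, since $b<0$ and $c_2\le1$. This proves the upper bound.

It remains to prove equality when $c_2\le\kappa$. If $A=3/2$, then $c_2=0$ and the two bounds agree. Let $A>3/2$, so that $n^*>A/3$. From (19) and $b>-\sigma$, we obtain
$$m-n^*\ge\frac\sigma4,\qquad \frac{\theta(D^*-D(u_b))}{-b}=\frac h2+\frac me+\frac{\sigma}{4e}.$$

Let $g(\xi)=\xi^2/(3\xi-A)$, so that $g(m)=m/e$. For $\xi\in[n^*,m]$, put $e_\xi=3-A/\xi\in(0,e]$. Then $g'(\xi)=(2e_\xi-3)/e_\xi^2\le-1/e$. Hence $g(m)+\sigma/(4e)\le g(n^*)$, and
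$$\frac{\theta(D^*-D(u_b))}{-b}\le\frac12+g(n^*)=\frac{A^2-5/4}{2A-3}=\frac{\theta D^*}{\kappa}.$$
For $\lambda=c_2/(2D^*)$ and $c_2\le\kappa$, this gives
$$2\lambda D(u_b)\ge c_2(1+b/\kappa)\ge c_2+b.$$
So (18) holds at $\lambda=\theta c_2/(A+1/2)$, which matches the lower bound. ∎

## Appendix D: Proof of Proposition 5.1

Formula (5) holds for any density $f$, and it forces the optimal demand to $1$ as $\lambda\to\infty$. It therefore suffices to show that bundled pricing at every small net price $p>0$ maximizes $L+bD$ for some $b$.

We decompose the population into conditional quantile paths, following [8]. Let $t=x+y$ have distribution function $F$, and put $H=(1-F)/F'$. Parametrize the segment $x+y=t$ of the rectangle affinely by $s\in[0,1]$, with $y$ increasing in $s$.

The conditional density of $s$ is bounded away from zero and is Lipschitz in $t$, uniformly in $s$. Its mass on $[s,1]$ thus has $t$-derivative $O(1-s)$. So its $r$-quantile $s(t,r)$ satisfies $|\partial_ts|\le C(1-s)$ for a constant $C$.

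Each quantile defines a path $t\mapsto(X,Y)$ from the origin. The derivatives of these paths are uniformly bounded and satisfy $X'+Y'=1$. If $r$ is uniform and independent of $t$, then $(X,Y)$ has density $f$. Integrating $\nabla u$ along almost every path gives $\mathbb Eu=\mathbb E[H(q_1X'+q_2Y')]$. Therefore
$$L+bD=\mathbb E[\phi_1q_1+\phi_2q_2],\qquad \phi_1=X-c_1-HX',\qquad\phi_2=Y+b-HY'.$$

For small $t$, we have $X=(1-s)t$ and $F'(t)=t\int_0^1f((1-s)t,st)\,ds$. This density increases from $0$. So we can fix $t_0>0$ such that, on $(0,t_0]$, $H$ is decreasing, $H\ge2t$, and
$$X'\ge(1-s)(1-Ct)\ge\frac X{2t}.$$
Hence $\phi_1\le0$ on $(0,t_0]$. Also $H(t)\to\infty$ as $t\downarrow0$. On $[t_0,\theta+1)$, $H$ is bounded, because it is continuous and is $O(\theta+1-t)$ near the upper end.

For $0<p<t_0$, choose $b=c_1-p+H(p)$. Then
$$\phi_1+\phi_2=(t-H(t))-(p-H(p)).$$

- For $t<p$, we have $\phi_1\le0$ and $\phi_1+\phi_2\le0$. The best option in $\Delta$ is $(0,0)$.
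- For $p<t\le t_0$, we have $\phi_2\ge\phi_1+\phi_2\ge0$. The best option is $(1,1)$.
- For $t>t_0$, both $\phi_2$ and $\phi_1+\phi_2$ equal $b$ plus a bounded function. They are nonnegative once $p$ is small, so the best option is again $(1,1)$.

Bundled pricing at $p$ thus maximizes the integrand pointwise. ∎
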